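# Last-residual rates between gradient and monotone problems: a formula sharp up to an absolute constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

For short-step gradient descent on smooth convex functions, the last gradient is of order $1/N$ times the initial distance to a minimizer. For general monotone problems, the basic methods achieve only $1/\sqrt N$. We determine the worst case, up to an absolute constant, on a full scale of nonlinear classes between these two. A class is specified by a concave nondecreasing function $\varphi$ that bounds the imaginary part of the Jacobian's numerical range in terms of its real part. After total step length $T\ge1/L$, the worst ratio of last residual to initial distance is of order $1/T+\varphi(1/T)$, with the second term capped by the general monotone rate. We prove this in $\mathbb R^d$ for the forward method on $1/L$-cocoercive operators with arbitrary steps at most $1/L$, together with a strongly monotone version. We also prove it for the constant-step proximal point method and for extragradient with a constant step at most $1/(\sqrt2L)$, on $L$-Lipschitz operators plus a convex nonsmooth term. In each case a linear map of the plane attains the bound up to an absolute factor. Thus the $1/T$ last-iterate rate holds on a class exactly when its numerical ranges lie in a sector near the origin; no potential is needed.

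## Contents

1. Introduction
2. Inequalities from the profile
3. The weighted speed estimate
4. From curves to grids
5. Recovering the three methods
6. Sharpness
7. Scope of the results
8. Research process and AI disclosure

# 1 Introduction

We ask what governs the last residual of a first-order method, relative to its initial distance from a solution, when the vector field need not be a gradient. Goyal [1] determined this quantity exactly for constant-step gradient descent, proving a conjecture of Taylor, Hendrickx and Glineur [2]. The certificate in [1] uses function values throughout, but the statement mentions none. The theorems below identify what survives without them.

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. A Lipschitz map $B:\mathbb R^d\to\mathbb R^d$ has **profile** $\varphi$ if, at almost every point, its Jacobian $J$ satisfies

$$\operatorname{Re}z^*Jz\ge0,\qquad |\operatorname{Im}z^*Jz|\le\varphi(\operatorname{Re}z^*Jz)\qquad(z\in\mathbb C^d,\ \|z\|=1).\tag{1.1}$$

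Such a map is monotone. The following examples show the range of the definition.

| Operator | Profile |
|---|---|
| Gradient of a smooth convex function | $0$ |
| $x\mapsto K^{\mathsf T}G(Kx)$, with $K$ any matrix and $G$ $m$-strongly monotone and $M$-Lipschitz | $a\tan\theta$, where $\cos\theta=m/M$ |
| Saddle field of a smooth convex–concave function with mixed Hessian of norm at most $\varepsilon$ | $\varepsilon$ |
| Any monotone $L$-Lipschitz map | $L$ |

Adding the gradient of a smooth convex function preserves a profile. We call $B$ *$1/\ell$-cocoercive* if $\|Bx-By\|^2\le\ell\langle Bx-By,x-y\rangle$ for all $x,y$.

Each supremum below runs over all dimensions, all problems in the stated class with a solution $x_*$, and all starting points with $\|x_0-x_*\|\le R$. The constant $C$ is absolute; the proofs give $C=2\cdot10^7$.

**Theorem 1.1** (Forward method). *Let $L>0$ and $0\le\mu\le L/2$. Consider $A=\mu I+B$, where $B$ is $1/(L-\mu)$-cocoercive with profile $\varphi$ and $Ax_*=0$. Let*

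$$x_{n+1}=x_n-h_nAx_n,\qquad 0<h_n\le1/L,$$

*and suppose that $T=\sum_{n<N}h_n\ge1/L$. Put*

$$\Theta=\Big(\mu+\frac1T+\min\big\{\varphi(1/T),\sqrt{L/T}\big\}\Big)\prod_{n<N}(1-\mu h_n).$$

*Then*

$$\tfrac1{16}R\,\Theta\le\sup\|Ax_N\|\le CR\,\Theta.\tag{1.2}$$

*The lower bound is supplied by a linear map of the plane.*

For $\varphi=0$, this class consists of the gradients of $L$-smooth, $\mu$-strongly convex functions, and $\Theta$ has the order of the progress branch in [1].

Next consider the inclusion $0\in Ax+\partial\psi(x)$, with $\psi$ proper, closed and convex. The proximal point method is

$$x_{n+1}=\big(I+h(A+\partial\psi)\big)^{-1}x_n.\tag{1.3}$$

The extragradient method is

$$y_n=\operatorname{prox}_{h\psi}(x_n-hAx_n),\qquad x_{n+1}=\operatorname{prox}_{h\psi}(x_n-hAy_n).\tag{1.4}$$

**Theorem 1.2** (Proximal point and extragradient). *Let $A$ be $L$-Lipschitz with profile $\varphi\le L$. Use (1.3) with any $h>0$, or (1.4) with $0<hL\le1/\sqrt2$. Suppose that $T=Nh\ge1/L$, and put*

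$$\Theta=\frac1T+\min\Big\{\varphi(1/T),\frac1{h\sqrt N}\Big\}.$$

*Then*

$$\tfrac1{16}R\,\Theta\le\sup\operatorname{dist}\big(0,Ax_N+\partial\psi(x_N)\big)\le CR\,\Theta.\tag{1.5}$$

*The lower bound is supplied by a linear map of the plane with $\psi=0$.*

The condition $\varphi\le L$ loses no operators, since a profile can always be truncated at the Lipschitz constant.

Take $\mu=0$, and keep $h$ fixed in Theorem 1.2. In both theorems, the worst case is $O(1/T)$ if and only if $\varphi(a)=O(a)$ as $a\downarrow0$. A profile of order $a^s$ near zero, with $1/2\le s\le1$, gives exactly the order $T^{-s}$. For the second example in the table, projected extragradient has last residual $O(RM/(mT))$ on every closed convex feasible set, whatever the conditioning of $K$.

In continuous time, and asymptotically in discrete time, the constants are small.

**Theorem 1.3** (Explicit constants).

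*(a) Let $A=\mu I+B$, where $\mu\ge0$, $B$ is Lipschitz with profile $\varphi$, and $Ax_*=0$. If $\dot x=-Ax$ and $\|x(0)-x_*\|\le R$, then for every $T>0$,*

$$\|Ax(T)\|\le Re^{-\mu T}\Big(\mu+\frac1T+\frac32\varphi(1/T)\Big).\tag{1.6}$$

*If $\varphi(a)=a\tan\theta$, with $0\le\theta<\pi/2$, then*

$$\|Ax(T)\|\le Re^{-\mu T}\Big(\mu+\frac1{T\cos\theta}\Big).\tag{1.7}$$

*A planar linear map with profile $\varphi$ attains at least $1/5$ of (1.6). For $\mu=0$, one attains $1/e$ of (1.7).*

*(b) In Theorem 1.1, let $\mu=0$, and fix $L$ and a profile with $\varphi(a)=o(\sqrt a)$ as $a\downarrow0$. The conclusions of (a) hold for $\|Ax_N\|$ up to factors $1+o(1)$ as $T\to\infty$, uniformly over the class and the steps.*

## 1.1 Origin of the question and earlier work

The closest results concern either the two ends of the scale or linear problems.

- **Gradients.** The estimate $\|\dot x(T)\|\le R/T$ for convex gradient flows is due to Brezis [3]. Goyal [1] gives the exact discrete value for constant steps in $[0,2/L]$, crediting the zero-curvature case to Jones. For $\varphi=0$ and constant steps, that result is stronger than Theorem 1.1.
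- **General monotone operators.** The $1/\sqrt N$ proximal point rate goes back to Brezis and Lions [4], and Gu and Yang [5] found its exact constant. For extragradient, Golowich et al. [6] proved that the last iterate is slower than the average. Gorbunov, Loizou and Gidel [7] obtained the $1/\sqrt N$ upper bound without Jacobian smoothness, and Cai, Oikonomou and Zheng [8] added constraints.
- **Linear and local theory.** For a fixed matrix, Crouzeix's theorem [10] bounds every polynomial of the matrix through its numerical range. Quantified Katznelson–Tzafriri theorems, such as Seifert's [11], describe intermediate residual rates for linear iterations. Azizian et al. [12] classify games by spectral shape, and their nonlinear guarantees are local.
- **Intermediate nonlinear classes.** Baillon and Haddad [13] studied angle-bounded operators, which are closely related to the sector case. Lee, Ryu and Yun [14] accelerate strongly monotone problems using separate oracles for a gradient part and a remainder. No decomposition is used here.

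The contribution is a global nonlinear upper bound that matches the linear lower bound for every profile. Its constant is independent of the profile, dimension, horizon and steps.

Three ingredients have antecedents. Differentiating a flow along a curve of initial points is the Eulerian calculus of Otto–Westdickenberg and Daneri–Savaré [15, 16]. Measuring discretization error by dissipation follows Nochetto, Savaré and Verdi [17]. The two extragradient inequalities in Section 5.2 are known in substance [8, 9] and are reproved there.

## 1.2 Normalization

Translate so that $x_*=0$. Write

$$\rho(t)=\mu+1/t+\varphi(1/t).\tag{1.8}$$

The function $\rho$ is nonincreasing, and concavity of $\varphi$ makes $t\rho(t)$ nondecreasing.

Condition (1.1) defines a closed convex set of matrices, so mollification preserves a profile. It also preserves cocoercivity. Pointwise limits of uniformly Lipschitz maps preserve a profile as well: the Jacobians of their mollifications converge, and one then passes to Lebesgue points of the Jacobian of the limit.

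# 2 Inequalities from the profile

For a real matrix $J$, write $J[w]=\langle Jw,w\rangle$.

**Lemma 2.1** (Bilinear inequality). *For each $T>0$ there are $\sigma\ge1$ and $\varepsilon\ge0$ such that every $J$ satisfying (1.1) obeys*

$$2\langle Jw,p\rangle\le\sigma\big(J[w]+J[p]\big)+\varepsilon\big(\|w\|^2+\|p\|^2\big)\qquad(w,p\in\mathbb R^d),\tag{2.1}$$

*and*

$$\sigma/T+\tfrac32\varepsilon\le1/T+\tfrac32\varphi(1/T).$$

*For $\varphi(a)=a\tan\theta$, one may take $\sigma=1/\cos\theta$ and $\varepsilon=0$.*

*Proof.* Choose a supporting line $\varphi(a)\le\tau a+\varepsilon$ at $a=1/T$. Then $\tau,\varepsilon\ge0$ and $\tau/T+\varepsilon=\varphi(1/T)$. Applying (1.1) to $w+ip$ gives

$$\langle Jw,p\rangle-\langle Jp,w\rangle\le\tau\big(J[w]+J[p]\big)+\varepsilon\big(\|w\|^2+\|p\|^2\big).$$

Also $\langle Jw,p\rangle+\langle Jp,w\rangle\le J[w]+J[p]$, because $J[w-p]\ge0$. Add the two inequalities and take $\sigma=1+\tau$.

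In the sector case, let $\tau=\tan\theta$ and write $\langle Jw,p\rangle=\alpha+\beta$, where $\alpha$ comes from the symmetric part of $J$ and $\beta$ from the skew part. The Hermitian form $\tau\operatorname{Re}z^*Jz+\operatorname{Im}z^*Jz$ is nonnegative. Its determinant on the pair $(w,p)$ gives

$$\beta^2\le\tau^2\big(J[w]J[p]-\alpha^2\big).$$

Cauchy–Schwarz now yields $(\alpha+\beta)^2\le(1+\tau^2)J[w]J[p]$, which implies (2.1). □

**Lemma 2.2** (Yosida approximation). *Let $A$ have profile $\varphi$, let $M=A+\partial\psi$, and let $h>0$. Then*

$$M_h=\big(I-(I+hM)^{-1}\big)/h$$

*is $h$-cocoercive and has profile $\varphi$. Moreover, $M_h(x+hg)=g$ whenever $g\in Mx$.*

*Proof.* Only the assertion about the profile is not standard. Suppose first that $M$ is a smooth Lipschitz map with profile $\varphi$ and Jacobian $J$. The Jacobian of $M_h$ is $J_h=J(I+hJ)^{-1}$. For $z=(I+hJ)y$,

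$$z^*J_hz=y^*Jy+h\|Jy\|^2,\qquad\|y\|\le\|z\|.$$

Thus every supporting inequality

$$|\operatorname{Im}y^*Jy|\le\tau\operatorname{Re}y^*Jy+\varepsilon\|y\|^2$$

passes to $J_h$. These inequalities together give (1.1). Mollification extends the conclusion to Lipschitz $M$.

In general, let $\psi_\eta$ be the Moreau envelope of $\psi$. The Lipschitz map $A+\nabla\psi_\eta$ has profile $\varphi$. Suppose that $z=x+hAx+h\xi$ with $\xi\in\partial\psi(x)$. Since $\nabla\psi_\eta(x+\eta\xi)=\xi$, the resolvent of $A+\nabla\psi_\eta$ sends a point tending to $z$ to the point $x+\eta\xi$. Resolvents are nonexpansive, so they converge pointwise as $\eta\downarrow0$. The profile passes to the limit by Section 1.2. □

# 3 The weighted speed estimate

The quantity that replaces the potential is the weighted mean

$$\|p\|_T=\Big(\frac1{T^2}\int_0^T2t\,\|p(t)\|^2\,dt\Big)^{1/2}.$$

We show that the weighted mean speed of a trajectory is Lipschitz in its initial point and stable under forcing. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the unweighted $L^1$ and $L^2$ norms on $[0,T]$.

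**Proposition 3.1** (Weighted speed). *Let $B$ be monotone and Lipschitz, with Jacobian satisfying (2.1) almost everywhere. Let $A=\mu I+B$, with $\mu\ge0$ and $A0=0$. For a Lipschitz curve $x:[0,T]\to\mathbb R^d$, put*

$$p(t)=e^{\mu t}Ax(t),\qquad F(t)=e^{\mu t}\big(\dot x(t)+Ax(t)\big).\tag{3.1}$$

*Assume that either $F=0$ or $B$ is $1/L$-cocoercive. Define*

$$\Lambda=\mu+\sigma/T+\tfrac32\varepsilon,\qquad E=\sqrt2\,\big(\sqrt L+\mu\sqrt T\big)\|F\|_2,$$

*with $E=0$ when $F=0$. Then*

$$\|p\|_T\le\Lambda\|x(0)\|+\Lambda\|F\|_1+2\sqrt{\Lambda E\|F\|_1}.\tag{3.2}$$

*Proof.* We may assume that $B$ is smooth. Indeed, mollify it and subtract the resulting value at zero; these maps converge uniformly to $B$ and retain the hypotheses. If $F=0$, the corresponding flows converge uniformly on $[0,T]$. Otherwise keep the curve fixed, so that $p$ and $F$ converge uniformly.

For vectors $y,y'$ and $0\le s\le1$, solve

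$$\partial_tU=-AU+s\,e^{-\mu t}F(t),\qquad U(s,0)=y+sy'.$$

Set

$$w=e^{\mu t}\partial_sU,\qquad P=e^{\mu t}AU,\qquad J=B'(U).$$

Differentiation gives

$$\partial_tw=-Jw+F,\qquad\partial_tP=-JP+s(\mu I+J)F,\qquad\partial_sP=(\mu I+J)w.\tag{3.3}$$

The same matrix $J$ dissipates both $w$ and $P$. We estimate these two dissipations separately.

Put $D=\|y'\|+\|F\|_1$. The first equation gives $\partial_t\|w\|^2+2J[w]\le2\|w\|\|F\|$. Hence

$$\|w(s,t)\|\le\|y'\|+\int_0^t\|F\|\le D,\qquad2\int_0^TJ[w]\,dt\le D^2.\tag{3.4}$$

Next put

$$Y(s)=\|P(s,\cdot)\|_T,\qquad X(s)^2=\frac2{T^2}\int_0^Tt^2J[P]\,dt.$$

Multiply the equation for $\partial_t\|P\|^2$ by $t^2$, integrate, and discard the terminal term:

$$X^2\le Y^2+\frac2{T^2}\int_0^Tt^2\|F\|\big(\|J^{\mathsf T}P\|+\mu\|P\|\big)\,dt.$$

Cocoercivity means $\|I-2J/L\|\le1$, a condition invariant under transposition. Thus, when $F\ne0$, we have $\|J^{\mathsf T}P\|^2\le LJ[P]$. Cauchy–Schwarz gives

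$$X^2\le Y^2+\sqrt{2L}\,\|F\|_2X+\mu\sqrt{2T}\,\|F\|_2Y.$$

Consequently, in either case,

$$X\le Y+E.\tag{3.5}$$

Apply (2.1) to the pair $(w,\gamma tP)$, where $\gamma>0$. Integrating and using (3.4)–(3.5) gives

$$\gamma\int_0^T4t\langle Jw,P\rangle\,dt\le(\sigma+2\varepsilon T)D^2+\gamma^2T^2(\sigma+\varepsilon T)(Y+E)^2.$$

Optimize over $\gamma$, and use $\sqrt{(\sigma+2\varepsilon T)(\sigma+\varepsilon T)}\le\sigma+\frac32\varepsilon T$. The result is

$$\frac1{T^2}\int_0^T4t\langle Jw,P\rangle\,dt\le2\Big(\frac\sigma T+\frac32\varepsilon\Big)D(Y+E).$$

Also $T^{-2}\int_0^T4t\mu\langle w,P\rangle\,dt\le2\mu DY$. The last equation in (3.3) therefore gives

$$\frac d{ds}Y^2\le2\Lambda D(Y+E).\tag{3.6}$$

For any $\eta>0$, we have $Y'\le\Lambda D(1+E/\eta)$ wherever $Y\ge\eta$. Hence

$$Y(1)\le Y(0)+\eta+\Lambda D+\Lambda DE/\eta.$$

Taking the infimum over $\eta$ yields

$$Y(1)\le Y(0)+\Lambda D+2\sqrt{\Lambda DE}.\tag{3.7}$$

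Use (3.7) twice. First take zero forcing, $y=0$ and $y'=x(0)$. This shows that the unforced trajectory from $x(0)$ has weighted mean speed at most $\Lambda\|x(0)\|$. Then take the given forcing, $y=x(0)$ and $y'=0$. Now $U(0,\cdot)$ is that unforced trajectory, $U(1,\cdot)=x$, and $D=\|F\|_1$. This proves (3.2). □

When $F=0$, the norm $\|p(t)\|$ is nonincreasing, so $\|p(T)\|\le\|p\|_T$. Proposition 3.1 and Lemma 2.1 now prove (1.6) and (1.7).

# 4 From curves to grids

Each discrete method will be interpolated by a curve whose forcing is controlled by the decrease of its squared residual.

**Lemma 4.1** (Dissipative interpolation). *Let $B$ be $1/L$-cocoercive with profile $\varphi$, and let $A=\mu I+B$, with $\mu\ge0$ and $A0=0$. Let $x$ be a Lipschitz curve, and let*

$$0=t_0<\dots<t_N,\qquad t_{n+1}-t_n\le2/L.$$

*Define $p,F$ by (3.1), and put $V_n=\|p(t_n)\|$. Suppose that $e^{\mu t_n}\|x(t_n)\|\le D$ for all $n$, and that almost everywhere on $[t_n,t_{n+1}]$,*

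$$\max\big\{\|F(t)\|,\|p(t)-p(t_n)\|\big\}^2\le16\,(V_n^2-V_{n+1}^2).\tag{4.1}$$

*(i) Let $m<n$ and $T=t_n-t_m$. For any $\sigma\ge1$ and $\varepsilon\ge0$ such that $B'$ satisfies (2.1) almost everywhere, put $\Lambda=\mu+\sigma/T+\frac32\varepsilon$ and $\chi=\Lambda\sqrt{T/L}$. Then*

$$V_n\le\Lambda D+34\sqrt\chi\,V_m.\tag{4.2}$$

*(ii) If also $V_n\le D(\mu+\sqrt{L/t_n})$ for all $n\ge1$, then*

$$V_n\le C_0D\rho(t_n)\quad(n\ge1),\qquad C_0=1+10^6.\tag{4.3}$$

*Proof.* By (4.1), the sequence $V_n$ is nonincreasing. In proving (i), we may therefore assume $\chi\le1$.

Apply Proposition 3.1 on $[t_m,t_n]$, shifting time and multiplying the conclusion by $e^{\mu t_m}$. Let $\bar p$ be the step function equal to $p(t_j)$ on $[t_j,t_{j+1})$. Telescoping (4.1) gives, on this window,

$$\|F\|_2^2\le32V_m^2/L,\qquad\|p-\bar p\|_2^2\le32V_m^2/L.$$

Since $\Lambda\ge\max\{\mu,1/T\}$, it follows that

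$$\Lambda\|F\|_1\le6\chi V_m,\qquad E\le8(1+\chi)V_m\le16V_m,\qquad\|p-\bar p\|_T\le\frac{8V_m}{\sqrt{LT}}\le8\chi V_m.$$

As $V_n\le\|\bar p\|_T$, inequality (3.2) yields

$$V_n\le\Lambda D+\big(6\chi+2\sqrt{96\chi}+8\chi\big)V_m.$$

This implies (4.2).

We prove (ii) by induction. Write $t=t_n$ and $\delta=10^{-6}$. If $\rho(t)\ge\delta\sqrt{L/t}$, the additional hypothesis gives (4.3) directly.

Otherwise $Lt>\delta^{-2}$, since $\rho(t)\ge1/t$. There is then a grid point $t_m\in[t/3,t/2]$. Choose $\sigma,\varepsilon$ by Lemma 2.1 for $T=t-t_m$. The monotonicity of $t\rho(t)$ gives

$$\Lambda\le\tfrac32\rho(T)\le3\rho(t),\qquad\chi\le3\delta,\qquad\rho(t_m)\le3\rho(t).$$

Since $34\sqrt{3\delta}<1/6$, inequality (4.2) and the induction hypothesis give

$$V_n\le(3+C_0/2)D\rho(t)\le C_0D\rho(t).\qquad\square$$

# 5 Recovering the three methods

## 5.1 The forward method

Put

$$\ell=L-\mu,\qquad g_n=Ax_n,\qquad Q_n=\prod_{j<n}(1-\mu h_j),\qquad T_n=\sum_{j<n}h_j.$$

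Define the grid by $e^{-\mu t_n}=Q_n$ if $\mu>0$, and by $t_n=T_n$ if $\mu=0$. Since $\mu h_n\le1/2$,

$$h_n\le t_{n+1}-t_n\le2h_n.$$

On $[t_n,t_{n+1}]$, set

$$x(t)=x_n-r(t)g_n,\qquad r(t)=\int_0^{t-t_n}e^{-\mu u}\,du\in[0,h_n].$$

This curve interpolates the iterates, and $V_n=\|g_n\|/Q_n$. Direct substitution gives

$$F(t)=p(t)-p(t_n)=e^{\mu t}\big(Bx(t)-Bx_n\big).$$

Let $b=Bx_n-Bx_{n+1}$. Cocoercivity and monotonicity along the segment give

$$\|Bx(t)-Bx_n\|^2\le\ell r(t)\langle Bx_n-Bx(t),g_n\rangle\le\ell h_n\langle b,g_n\rangle.$$

Since $g_{n+1}=(1-\mu h_n)g_n-b$ and $\ell h_n\le1-\mu h_n$,

$$(1-\mu h_n)^2\|g_n\|^2-\|g_{n+1}\|^2=2(1-\mu h_n)\langle b,g_n\rangle-\|b\|^2\ge\ell h_n\langle b,g_n\rangle.$$

Multiplication by $Q_{n+1}^{-2}$ proves (4.1), even with $1$ in place of $16$.

Cocoercivity between $x_n$ and zero similarly gives

$$\|x_{n+1}\|^2\le(1-\mu h_n)^2\|x_n\|^2-\frac{h_n(1-\mu h_n)}\ell\|Bx_n\|^2.$$

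Consequently

$$\|x_n\|\le Q_nR,\qquad\sum_{j<n}h_jQ_j^{-2}\|Bx_j\|^2\le LR^2.$$

Some $j<n$ therefore has $Q_j^{-1}\|Bx_j\|\le R\sqrt{L/T_n}$. Since $V_n\le V_j$,

$$V_n\le R\big(\mu+\sqrt{L/T_n}\big).\tag{5.1}$$

Lemma 4.1(ii) applies with $D=\sqrt2R$, because $t_n\le2T_n$. Using $t_N\ge T$, we obtain

$$V_N\le\sqrt2\,C_0R\rho(T).\tag{5.2}$$

The smaller of (5.1) and (5.2) proves the upper bound in Theorem 1.1.

## 5.2 Proximal point and extragradient

Write $M=A+\partial\psi$. We first show that both methods produce vectors $g_n\in Mx_n$, for $n\ge1$, and errors $r_n$ such that

$$x_{n+1}=x_n-h(g_{n+1}+r_n)\qquad(n\ge0),\tag{5.3}$$

$$h^2\|g_{n+1}\|^2\le20\big(\|x_n\|^2-\|x_{n+1}\|^2\big)\qquad(n\ge0),\tag{5.4}$$

$$\|r_n\|^2\le\Delta_n:=\|g_n\|^2-\|g_{n+1}\|^2\qquad(n\ge1).\tag{5.5}$$

For the proximal point method, take $r_n=0$. Monotonicity gives $\langle g_{n+1},x_{n+1}\rangle\ge0$ and $\langle g_n-g_{n+1},g_{n+1}\rangle\ge0$, which imply (5.4) and (5.5).

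For extragradient, write $y_n=x_n-hu$ and $x_{n+1}=x_n-hv$, where

$$u=Ax_n+\zeta,\qquad v=Ay_n+\xi_{n+1},\qquad\zeta\in\partial\psi(y_n),\qquad\xi_{n+1}\in\partial\psi(x_{n+1}).$$

Set $g_{n+1}=Ax_{n+1}+\xi_{n+1}$ and $r_n=Ay_n-Ax_{n+1}$. Then (5.3) holds, and $\|r_n\|\le hL\|u-v\|$.

For $n\ge1$, add the three subgradient inequalities around the cycle $x_{n+1},x_n,y_n$:

$$\langle\xi_{n+1},v\rangle-\langle\xi_n,u\rangle+\langle\zeta,u-v\rangle\le0.$$

Together with $\langle Ax_n-Ax_{n+1},v\rangle\ge0$, this gives

$$\langle g_n-u,u\rangle+\langle u-g_{n+1},v\rangle\ge0.$$

Expanding the squares and using $h^2L^2\le1/2$ proves (5.5):

$$\Delta_n\ge\|g_n-u\|^2+\|u-v\|^2-\|r_n\|^2\ge\|r_n\|^2.$$

For (5.4), monotonicity of $A$ and the inclusion $-A0\in\partial\psi(0)$ give

$$\langle v,x_{n+1}\rangle\ge\langle Ay_n,x_{n+1}-y_n\rangle+\psi(x_{n+1})-\psi(y_n)\ge h\langle Ay_n+\zeta,u-v\rangle.$$

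Insert this in $\|x_n\|^2-\|x_{n+1}\|^2=h^2\|v\|^2+2h\langle v,x_{n+1}\rangle$. Since $\|Ay_n+\zeta-u\|\le hL\|u\|$, we get

$$\|x_n\|^2-\|x_{n+1}\|^2\ge(1-hL)h^2\big(\|u\|^2+\|u-v\|^2\big).$$

Now $1-hL>1/4$ and $\|g_{n+1}\|\le\|u\|+2\|u-v\|$, so (5.4) follows.

The rest of the argument is common to both methods. Put $z_n=x_n+hg_n$. By Lemma 2.2 and (5.3),

$$M_hz_n=g_n,\qquad z_{n+1}=z_n-h(g_n+r_n)\qquad(n\ge1).$$

Inequalities (5.4) and (5.5) give

$$\|g_n\|\le\frac{5R}{h\sqrt n},\qquad\|z_n\|\le6R.\tag{5.6}$$

Let $b=g_n-g_{n+1}$ and $q=\langle b,g_n+r_n\rangle$. Cocoercivity of $M_h$ gives $\|b\|^2\le q$. Hence

$$q=\tfrac12\big(\Delta_n+\|b\|^2\big)+\langle b,r_n\rangle\le\tfrac12(\Delta_n+q)+\sqrt{q\Delta_n},$$

and therefore $\sqrt q\le(1+\sqrt2)\sqrt{\Delta_n}$.

Interpolate $z_1,z_2,\dots$ linearly, placing $z_{j+1}$ at time $jh$. On the segment from $z_n$ to $z_{n+1}$, cocoercivity and monotonicity give $\|M_hz(t)-g_n\|^2\le q$. Thus

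$$\|\dot z+M_hz\|=\|M_hz-g_n-r_n\|\le(2+\sqrt2)\sqrt{\Delta_n}.$$

These two estimates prove (4.1).

Apply Lemma 4.1(ii) to $M_h$, with $\mu=0$, with $1/h$ in place of $L$, and with $D=6R$. For $N\ge2$,

$$\|g_N\|\le6C_0R\rho\big((N-1)h\big)\le12C_0R\rho(T).$$

For $N=1$, the final bound follows from (5.6). Taking the smaller of this bound and (5.6) proves the upper bound in Theorem 1.2.

## 5.3 The leading constant

Assume the hypotheses of Theorem 1.3(b). Choose $\sigma,\varepsilon$ by Lemma 2.1 for the total length $T$, and put $\Lambda_T=\sigma/T+\frac32\varepsilon$. Both choices in that lemma satisfy

$$\rho(T)\le\sqrt2\,\Lambda_T,\qquad\Lambda_T\sqrt T\to0.$$

Fix $0<\eta<1/4$. For large $T$, there is a grid point $t_m\in[\eta T,2\eta T]$. By (5.2), applied at that point,

$$V_m\le2C_0R\Lambda_T/\eta.$$

Apply (4.2) on $[t_m,T]$, with the same $\sigma,\varepsilon$ and with $D=R$. On this window, $\Lambda\le\Lambda_T/(1-2\eta)$ and $\chi\to0$. Therefore

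$$\|Ax_N\|\le\Big(\frac1{1-2\eta}+o(1)\Big)R\Lambda_T.$$

Letting $\eta\downarrow0$ proves the upper bounds in Theorem 1.3(b).

# 6 Sharpness

Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $\nu$ has profile $\varphi$ if $\operatorname{Re}\nu\ge0$ and $|\operatorname{Im}\nu|\le\varphi(\operatorname{Re}\nu)$. It is $1/\ell$-cocoercive if $|\nu|^2\le\ell\operatorname{Re}\nu$. In each construction below, take $\|x_0\|=R$.

**Forward method.** Set

$$a=1/T\le L,\qquad b=\min\{\varphi(a),\sqrt{La}\},\qquad B=\nu=(a+ib)/8.$$

Concavity gives $b/8\le\varphi(a/8)$. Also $|\nu|^2\le La/32\le(L-\mu)\operatorname{Re}\nu$, so $B$ belongs to the class. Since $\mu h_n\le1/2$,

$$|1-h_n(\mu+\nu)|\ge(1-\mu h_n)(1-h_na/4),\qquad\prod_{n<N}(1-h_na/4)\ge\tfrac34.$$

Finally, $|\mu+\nu|\ge(\mu+a+b)/(8\sqrt2)$. Thus

$$\|Ax_N\|\ge\frac3{32\sqrt2}R\Theta\ge\frac1{16}R\Theta.$$

**Proximal point and extragradient.** Set

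$$a=1/T,\qquad b=\min\{\varphi(a),1/(h\sqrt N)\},\qquad A=\nu=(a+ib)/2,\qquad\psi=0.$$

Because $a,b\le L$, this map is $L$-Lipschitz, and it has profile $\varphi$. The two methods multiply by $(1+h\nu)^{-1}$ and $1-h\nu+h^2\nu^2$, respectively. We have

$$|1+h\nu|^2\le1+\frac3{2N},\qquad\operatorname{Re}(1-h\nu+h^2\nu^2)\ge1-\frac3{4N}.$$

In either case the $N$th power of the multiplier has modulus at least $1/4$. Since $|\nu|\ge\Theta/(2\sqrt2)$, the lower bound in (1.5) follows.

**Explicit constants.** Take $B=\nu=1/T+i\varphi(1/T)$. Its flow satisfies

$$\|Ax(T)\|=R\,e^{-\mu T-1}|\mu+\nu|.$$

The bracket in (1.6) is at most $\frac{\sqrt{13}}2|\mu+\nu|$, and $e\sqrt{13}/2<5$. For a sector with $\mu=0$, we have $|\nu|=1/(T\cos\theta)$, which gives the fraction $1/e$.

Under the hypotheses of Theorem 1.3(b), $|\nu|^2=o(1/T)$, so this map is $1/L$-cocoercive for large $T$. Moreover,

$$\prod_{n<N}|1-h_n\nu|\ge\prod_{n<N}(1-h_n/T)\to e^{-1}$$

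uniformly in the steps. This completes the proofs of Theorems 1.1–1.3. □

The factor $e$ in the sector comparison cannot be lowered at $\theta=0$. There, every linear map in the class has residual at most $R\max_{\lambda\ge0}\lambda e^{-\lambda T}=R/(eT)$. The Huber example of [1, 2] has residual $LR/(1+LT)$.

# 7 Scope of the results

Theorems 1.1 and 1.2 determine the worst case up to an absolute factor. They do not give exact finite-horizon values as [1] does for gradients, and the constant $C$ has not been optimized. They are statements about classes, so an individual operator may converge faster.

Forward steps longer than $1/L$, and hence the oscillation branch of [1], are not covered. Strong monotonicity is treated for the forward method and the flow only.

The comparison with earlier work is limited to the sources cited. In particular, no priority is claimed for qualitative smoothing of angle-bounded flows.

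# 8 Research process and AI disclosure

An AI system developed the arguments and wrote this manuscript. The proofs have not been checked in a proof assistant or reviewed externally, and none depends on numerical computation.

## References

[1] D. D. Goyal. The exact last-gradient bound for constant-step gradient descent in the strongly convex case. Manuscript, revised 1 November 2026.

[2] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* **161** (2017), 307–345.

[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] H. Brezis and P.-L. Lions. Produits infinis de résolvantes. *Israel Journal of Mathematics* **29** (1978), 329–345.

[5] G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM Journal on Optimization* **30** (2020), 1905–1921.

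[6] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT, 2020.

[7] E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS, 2022.

[8] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.

[9] Q. Tran-Dinh. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192.

[10] M. Crouzeix. Numerical range and functional calculus in Hilbert space. *Journal of Functional Analysis* **244** (2007), 668–690.

[11] D. Seifert. Rates of decay in the classical Katznelson–Tzafriri theorem. *Journal d'Analyse Mathématique* **130** (2016), 329–354.

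[12] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020. arXiv:2001.00602.

[13] J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics* **26** (1977), 137–150.

[14] J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

[15] F. Otto and M. Westdickenberg. Eulerian calculus for the contraction in the Wasserstein distance. *SIAM Journal on Mathematical Analysis* **37** (2005), 1227–1255.

[16] S. Daneri and G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. *SIAM Journal on Mathematical Analysis* **40** (2008), 1104–1122.

[17] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics* **53** (2000), 525–589.
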